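# Learning Spectrally Bounded Deep Tanh Networks With Noisy Inputs: A Logarithmic Threshold for the Number of Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** — A neural network is to be learned from $N$ input-output pairs, each measured $M$ times with noise. We ask how large $M$ must be for tanh networks with bounded spectral norms and at most $D$ inputs and neurons per layer. Depth, norm bound and noise level are fixed. The Output Error and Errors-In-Variables cost functions can need $M$ of order $\sqrt D$. We replace the sample mean by a mean with complex weights and keep the form of the least squares cost. Once $M$ exceeds a multiple of $\ln D$, the bias of this cost is exponentially small in $M$. This holds for arbitrary true inputs and for unknown, sample dependent, zero mean noise that satisfies a logarithmic Sobolev inequality. The order $\ln D$ is optimal for Gaussian noise and two or more hidden layers. Above one multiple of $\ln D$, polynomially many samples suffice when inputs and biases have norm at most $D$. Below a smaller multiple, every method needs $\exp(D^c)$ samples in the worst case. For ReLU networks such a lower bound persists up to $M=D^\alpha$, for every $\alpha<1$.

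**Keywords** — Neural Network Identification, Errors-In-Variables, Repeated measurements, Sample complexity

## I. INTRODUCTION

A model used for simulation or control receives exact inputs, although it was usually fitted to measured ones. The fit must therefore undo the input noise. When the experiment can be repeated, three choices have to be made:

1) the number $N$ of operating points and the number $M$ of repetitions of each;
2) the model, here a Neural Network (NN) with $L$ hidden layers and width $D$;
3) the cost function.

Van Gorp, Schoukens and Pintelon [18] concentrated on the third choice. They showed that the Output Error (OE) cost is biased, and proposed an Errors-In-Variables (EIV) cost built from the means and variances of a few repetitions. They established consistency for the linearized network and noted that a bias remains for the network itself; see also [1]. This leaves a basic question. Do a few repetitions contain enough information to learn a large network, and if so, which cost function extracts it?

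Later work gives partial answers. In fixed dimension, Gaussian input noise leads to logarithmic rates for nonparametric regression [7]. Parametric models can do much better under smoothness conditions [2] [13] [17]. Deep networks with noisy inputs are studied numerically in [8]. Cesa-Bianchi, Shalev-Shwartz and Shamir [4] learn kernel predictors from a random number of repetitions. Their bounds depend on the total energy of the noisy input, which grows with $D$ in our setting. Bias reduction for a smooth function of a $D$-dimensional mean is treated by Koltchinskii and Zhilova [9] and, more recently, in [5]. Over the Euclidean smoothness classes of [9], even consistency requires $M/D\to\infty$.

The closest antecedent of our method is the use of imaginary Gaussian noise to cancel real Gaussian noise, due to Stefanski and coauthors [12] [14] [15]. It gives unbiased estimates for entire functions of moderate growth. A tanh network is not entire, and the noise vector, of length about $\sqrt{D/M}$, can be far longer than the distance to its nearest singularity. We show that, with high probability, suitably chosen complex noise nevertheless keeps every neuron in every layer away from the poles.

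For fixed depth, spectral norm bound and noise level, the contributions are as follows.

| Network | Method | Repetitions | Result |
|---|---|---|---|
| tanh | OE or EIV cost | order $\sqrt D$ necessary | Theorem 1 |
| tanh, any depth | complex mean cost | order $\ln D$ sufficient | Theorems 2, 3 |
| tanh, $L\ge2$ | any, with polynomial $N$ | order $\ln D$ necessary | Theorem 4 |
| ReLU, $L=2$ | any, with polynomial $N$ | $D^{1-o(1)}$ necessary | Theorem 5 |

The sufficient condition holds for unknown noise satisfying Assumption 2 below. The necessary conditions are worst case statements over networks and input distributions, and hold already for known Gaussian noise. All results are statistical. We make no claim on the time needed to find a global minimum.

Section II states the assumptions, and Section III examines the existing cost functions. Section IV introduces and analyses the new one, and Section V gives a learning scheme. Section VI establishes the threshold, and Section VII treats other activation functions. The proofs are in the appendix.

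## II. PROBLEM STATEMENT

The network has $d\le D$ inputs, $L\ge1$ hidden layers of at most $D$ neurons each, and one output. We take $D\ge2$. It is given by

$$z^1(u)=W_1u+b_1,\qquad z^{l+1}(u)=W_{l+1}\tanh z^l(u)+b_{l+1},\qquad f(\theta,u)=z^{L+1}(u). \tag{1}$$

The vector $\theta$ holds the $p$ real weights and biases. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

*Assumption 1:* $\|W_l\|\le B$ for all $l$, where $B\ge1$ is known. $\square$

The true values $(u_{0,k},y_{0,k})$, $k=1,\dots,N$, are arbitrary and unknown. The measurements are

$$(u_k^{[i]},y_k^{[i]})=(u_{0,k},y_{0,k})+\epsilon_k^{[i]},\qquad i=1,\dots,M. \tag{2}$$

*Assumption 2:* Given the true values, the vectors $\epsilon_k^{[i]}\in\mathbb R^{d+1}$ are independent. For each $k$ they have a common law with mean zero that satisfies the logarithmic Sobolev inequality

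$$E\{g^2\ln g^2\}-E\{g^2\}\ln E\{g^2\}\le2\sigma^2E|\nabla g|^2\quad\text{for smooth }g.$$

If all these laws are Gaussian, we speak of the *Gaussian case*. $\square$

The laws are unknown and may change with $k$. Their components may be correlated, also between input and output. Examples are Gaussian noise with covariance at most $\sigma^2I$ and uniform quantization noise. Note that $\sigma$ bounds the noise in each direction, so the total noise energy may be $D\sigma^2$.

Without noise one would minimize

$$K_0(\theta)=\frac1N\sum_{k=1}^N\big(y_{0,k}-f(\theta,u_{0,k})\big)^2. \tag{3}$$

Our aim is a computable substitute for $K_0$.

Depth enters through a chain of single neurons. Put

$$\varphi_1(t)=Bt,\quad \varphi_{l+1}(t)=B\tan\varphi_l(t),\qquad r_1=\frac{\pi}{2B},\quad r_{l+1}=\frac{\arctan r_l}{B}. \tag{4}$$

Since $\varphi_{l+1}(t)=\varphi_l(\tan Bt)$, we have $\varphi_l(r_l)=\pi/2$. The $r_l$ decrease, and for $B=1$ they satisfy $r_l^2\sim3/(2l)$. For $l\le L+1$ define

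$$\delta_l=\varphi_l(r_L/2),\qquad\Lambda_l=\varphi_l'(r_L/2),\qquad\Lambda=\Lambda_{L+1}. \tag{5}$$

The appendix shows that $\delta_l\le\pi/4$ for $l\le L$ and that $B^{L+1}\le\Lambda\le12B^{L+1}$.

## III. ON THE OE AND EIV METHODS

Let $\hat u_k$ and $\hat y_k$ be the sample means over the repetitions. For noise covariance $\sigma^2I$, the cost functions of [18] are

$$K_{OE}=\frac1N\sum_k\big(\hat y_k-f(\theta,\hat u_k)\big)^2,\qquad K_{EIV}=\frac{M}{N\sigma^2}\sum_k\min_{u}\Big[\big(\hat y_k-f(\theta,u)\big)^2+|\hat u_k-u|^2\Big].$$

The noise shifts the mean output of one neuron by order $1/M$. A row of weights of norm one can add $D$ such shifts into a shift of order $\sqrt D/M$. Neither cost function removes it.

*Theorem 1:* Let $f(b,u)=b+D^{-1/2}\sum_{j=1}^D\tanh u_j$, where only $b$ is unknown and its true value is $0$. Let the true inputs be independent and uniform on $[1,2]^D$, and let the noise be $\mathcal N(0,\sigma^2I)$. Then the minimizers $\hat b$ of both $K_{OE}$ and $K_{EIV}$ satisfy, almost surely,

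$$\liminf_{N\to\infty}\hat b\ \ge\ c_\sigma\frac{\sqrt D}{M}-\sigma\sqrt{\frac2M},$$

where $c_\sigma>0$ depends only on $\sigma$.

*Proof:* See appendix. $\square$

For $M=o(\sqrt D)$ the error thus diverges, even with unlimited data and one unknown parameter.

## IV. THE COMPLEX MEAN COST FUNCTION

*Definition:* The weights $w_1,\dots,w_M\in\mathbb C$ and the complex means are defined by

$$\prod_{i=1}^M(1+w_it)=\sum_{n=0}^M\frac{t^n}{n!},\qquad\tilde u_k=\sum_{i=1}^Mw_iu_k^{[i]},\qquad\tilde y_k=\sum_{i=1}^Mw_iy_k^{[i]}. \tag{6}$$

$\square$

The numbers $-1/w_i$ are the zeros of the truncated exponential series, a classical object studied by Szegő [16]. For $M=2$ the weights are $(1\pm\mathrm i)/2$, which is the Gaussian construction of [15]. Larger $M$ also cancels the higher cumulants of non-Gaussian noise.

*Lemma 1:* We have $\sum_iw_i=1$ and $|w_i|\le4/M$. Under Assumption 2, the noise $\zeta_k=\sum_iw_i\epsilon_k^{[i]}$ of the complex mean satisfies $E\{P(\zeta_k)\}=P(0)$ for every holomorphic polynomial $P$ on $\mathbb C^{d+1}$ of degree at most $M$. In the Gaussian case with $M\ge2$ this holds in every degree.

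*Proof:* See appendix. $\square$

*Definition:* For a complex input, $\bar f(\theta,\cdot)$ denotes the network (1) in which the imaginary part of each $z_j^l$, $l\le L$, is clipped to $[-\delta_l,\delta_l]$ before tanh is applied. The Complex Mean (CM) cost function is

$$K_{CM}(\theta)=\frac1N\sum_{k=1}^N\operatorname{Re}\Big[\big(\tilde y_k-\bar f(\theta,\tilde u_k)\big)^2\Big]. \tag{7}$$

$\square$

The bracket is a complex square, not a squared modulus. On real inputs $\bar f=f$. No variance, known or estimated, appears in (7).

Put $M_*=Mr_L^2/\sigma^2$ in the Gaussian case and $M_*=M\min(1,r_L^2/\sigma^2)$ otherwise.

*Assumption 3:* $M\ge2$ and $M_*\ge C_0\ln(2DL)$, where $C_0$ is a sufficiently large absolute constant. $\square$

We use the notation

$$\tau=\frac{4\sigma}{\sqrt M},\qquad\rho=2\Lambda\tau,\qquad\beta=\exp(-cM_*), \tag{8}$$

with a sufficiently small absolute $c$. The noise level $\rho$ is of order $B^{L+1}\sigma/\sqrt M$ and does not involve the width. Split the residual as

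$$\tilde y_k-\bar f(\theta,\tilde u_k)=\Delta_k+X_k,\qquad\Delta_k=y_{0,k}-f(\theta,u_{0,k}).$$

*Theorem 2:* Under Assumptions 1–3, for every $\theta$ and all true values,

$$|E\{X_k\}|\le\beta\rho,\qquad|E\{X_k^2\}|\le\beta\rho^2,\qquad E|X_k|^2\le4\rho^2. \tag{9}$$

Consequently $|E\{K_{CM}(\theta)\}-K_0(\theta)|\le\beta\rho\big(2\sqrt{K_0(\theta)}+\rho\big)$.

*Proof:* See appendix. $\square$

Informally, the proof alternates between two facts. If the first $l$ layers avoid the poles, then layer $l+1$ is holomorphic in the noise, so each of its neurons has almost the correct mean. Each neuron is also a Lipschitz function of the noise, so it stays near that mean and avoids the poles in turn. The factor $\ln D$ pays for doing this for all neurons at once.

Learning requires a bound that is uniform in $\theta$. Fix $U\ge\max(B,D)$. Let $\Theta$ be the set of parameters with $\|W_l\|\le B$ and $|b_l|\le U$ for all $l$. For $0<\eta<1$ put

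$$\gamma=\sqrt{\frac{p\ln(2NLU/\tau)+\ln(1/\eta)}{N}}. \tag{10}$$

*Theorem 3:* Let Assumptions 1–3 hold, let $|u_{0,k}|\le U$ for all $k$, and let $\gamma\le1$. With probability at least $1-\eta$,

$$|K_{CM}(\theta)-K_0(\theta)|\le C\rho\big(\sqrt{K_0(\theta)}+\rho\big)(\beta+\gamma)\qquad\text{for all }\theta\in\Theta. \tag{11}$$

*Proof:* See appendix. $\square$

The theorem needs no persistent excitation, and the plant need not be a network. When the plant is a network $\theta^*$ and the true inputs have law $\mu$, we measure the error of a model $\hat f$ on new noiseless inputs by

$$\mathcal E(\hat f)=\int\big(\hat f(u)-f(\theta^*,u)\big)^2\,d\mu(u).$$

*Corollary 1:* In the setting of Theorem 3, let $\theta^*\in\Theta$ and let $\hat\theta\in\Theta$ satisfy $K_{CM}(\hat\theta)\le K_{CM}(\theta^*)$. With probability at least $1-\eta$,

$$K_0(\hat\theta)\le K_0(\theta^*)+C\rho\big(\sqrt{K_0(\theta^*)}+\rho\big)(\beta+\gamma). \tag{12}$$

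Suppose moreover that $y_{0,k}=f(\theta^*,u_{0,k})$ and that the $u_{0,k}$ are independent with any common law $\mu$ on $\{|u|\le U\}$. Then, with probability at least $1-2\eta$,

$$\mathcal E\big(f(\hat\theta,\cdot)\big)\le C\rho^2(\beta+\gamma)+CB^2U^2\gamma^2. \tag{13}$$

*Proof:* See appendix. $\square$

For fixed $M$ the term $\beta$ does not vanish as $N\to\infty$. It is smaller than $\gamma$ once $M_*\ge C\ln N$.

### Relaxing the condition on the noise

Let the noise components be independent, of mean zero and bounded by $a$, but otherwise arbitrary. Add independent $\mathcal N(0,2a^2)$ noise to every measured component. The negative log density of each resulting component has second derivative at least $1/(2a^2)-a^2/(2a^2)^2=1/(4a^2)$. By the Bakry–Émery criterion [10], Assumption 2 then holds with $\sigma=2a$.

## V. LEARNING WITH THE CM COST FUNCTION

### A. Backpropagation

At a sample where no clipping is active, the gradient of its term in (7) is

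$$-2\operatorname{Re}\Big[\big(\tilde y_k-f(\theta,\tilde u_k)\big)\frac{\partial f(\theta,\tilde u_k)}{\partial\theta}\Big].$$

Active clipping is differentiated like any piecewise linear unit. The weights stay real, so each matrix product costs two real ones. Unlike the EIV method, no true inputs have to be estimated.

### B. Early stopping

Suppose that $n$ iterates are compared on an independent validation set. The proof of Theorem 3 then needs only a union bound over these iterates. Thus (11) holds for them on that set, with $p\ln(2NLU/\tau)$ replaced by $\ln(3n)$ in (10). Selecting the smallest validation cost therefore nearly minimizes the noiseless validation cost.

### C. Modeling scheme

a) Compute the weights and the complex means (6).

b) Compute the clipping levels (5), which depend only on $B$ and $L$.

c) Decrease (7) over $\Theta$, for instance by projected gradient steps.

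d) Select an iterate as in Section V-B, and use it as an ordinary real network.

## VI. THE THRESHOLD FOR THE NUMBER OF REPETITIONS

Consider networks with $D$ inputs and $D$ neurons per hidden layer, and take $U=D$. Let the noise be $\mathcal N(0,\sigma^2I)$ with known $\sigma$. The plant is a network $\theta^*\in\Theta$, and the true inputs are independent with an unknown law $\mu$ on $\{|u|\le D\}$.

*Definition:* $N(D,M)$ is the least $N$ for which some estimator attains $\mathcal E(\hat f)\le1/3$ with probability at least $2/3$, for all $\theta^*$ and $\mu$. The estimator may be randomized and may return any function. $\square$

*Theorem 4:* Fix $L\ge2$, $B\ge1$, $\sigma>0$ and $0<\alpha<1$. There is $c'>0$, depending on these four numbers, such that for all sufficiently large $D$,

$$M\ge\frac{2C_0\,\sigma^2\ln D}{r_L^2}\quad\Longrightarrow\quad N(D,M)\le D^5, \tag{14}$$

$$M\le\frac{\alpha^2\sigma^2\ln D}{4\,r_{L-1}^2}\quad\Longrightarrow\quad N(D,M)\ge\exp\big(c'D^{(1-\alpha)/6}\big). \tag{15}$$

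*Proof:* See appendix. $\square$

Since $r_{L-1}\le(\pi/2)Br_L$, the two values of $M$ differ by a factor of at most $CB^2/\alpha^2$. The threshold is therefore determined up to this factor in its dependence on width, depth and noise level. For $B=1$ it is of order $\sigma^2L\ln D$.

The lower bound uses only two known networks, which differ in one bias. With noiseless inputs, a number of samples independent of $D$ would tell them apart.

## VII. OTHER ACTIVATION FUNCTIONS

Theorem 2 uses little that is specific to tanh. Suppose that the activation is real on the real axis and holomorphic near the strip $|\operatorname{Im}z|\le\delta$, with derivative bounded there by $A\ge1$. The same proof applies with $\delta_l=\delta$, $\Lambda_l=B^lA^{l-1}$, and $6\delta/\Lambda_L$ in place of $r_L$. This covers the logistic, softplus and GELU functions. The situation for ReLU is different.

*Theorem 5:* In Section VI take $L=2$ and replace tanh by $\max(0,\cdot)$. Fix $B\ge1$, $\sigma>0$ and $0<\alpha<1$. For all sufficiently large $D$,

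$$M\le D^\alpha\quad\Longrightarrow\quad N(D,M)\ge\exp\big(D^{(1-\alpha)/7}\big).$$

*Proof:* See appendix. $\square$

For $M\gg D$ the sample means already recover the true inputs. In the worst case, ReLU networks thus need almost as many repetitions as it takes to remove the input noise altogether.

## VIII. CONCLUSION

For spectrally bounded tanh networks of fixed depth $L\ge2$ under Gaussian noise, learning from polynomially many samples becomes possible when the number of repetitions reaches the order of the logarithm of the width. Least squares on complex means attains this order without knowledge of the noise law. The OE and EIV cost functions can need exponentially more repetitions, and so can every method for ReLU networks.

The constants in our upper bounds are large and have not been optimized, and we report no simulations. The exact constant of the threshold and the efficiency of the CM estimator remain open.

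## IX. APPENDIX

### *Proof of Theorem 1*

Put $v=\sigma^2/M$ and $x_k=\hat y_k-f(0,\hat u_k)$. The $x_k$ are independent and identically distributed. Their variance is at most $2v$, because the coordinates are independent and tanh is 1-Lipschitz. Let $u$ be uniform on $[1,2]$ and $Z$ an independent standard normal variable. The heat equation gives

$$E\{x_k\}=-\frac{\sqrt D}{2}\int_0^vE\{\tanh''(u+\sqrt s\,Z)\}\,ds.$$

The function $\tanh''$ is odd and negative on $(0,\infty)$, so its Gaussian average about a positive point is negative. By compactness of $[1,2]\times[0,\sigma^2]$, we obtain $E\{x_k\}\ge c_\sigma\sqrt D/M$.

Let $\bar x$ and $s_x^2$ be the empirical mean and variance of the $x_k$. The OE estimate is $\bar x$. Since $f(b,\cdot)$ is 1-Lipschitz, the $k$th minimum in $K_{EIV}$ lies between $(x_k-b)^2/2$ and $(x_k-b)^2$. Comparing the EIV estimate with $b=\bar x$ gives $s_x^2+(\hat b-\bar x)^2\le2s_x^2$. Hence $\hat b\ge\bar x-s_x$ for both estimates, and the strong law of large numbers finishes the proof. $\square$

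### *Proof of Lemma 1*

For $|t|\le M/4$,

$$\sum_{n>M}\frac{|t|^n}{n!}\le\frac{(M/4)^M}{3\,M!}\le\frac13\Big(\frac e4\Big)^M<e^{-M/4}\le|e^t|.$$

The truncated series therefore has no zero in this disc, and $|w_i|\le4/M$.

Put $s_n=\sum_iw_i^n$. Taking logarithms in (6) gives $\sum_n(-1)^{n-1}s_nt^n/n=t+O(t^{M+1})$. Thus $s_1=1$ and $s_2=\dots=s_M=0$.

Let $a$ be a real vector and let $k_n$ be the cumulants of $a^T\epsilon_k^{[1]}$, which are finite under Assumption 2. As formal power series,

$$E\{\exp(t\,a^T\zeta_k)\}=\exp\Big(\sum_{n\ge2}k_ns_n\frac{t^n}{n!}\Big)=1+O(t^{M+1}).$$

Hence $E\{(a^T\zeta_k)^n\}=0$ for $1\le n\le M$. The $n$th powers of real linear forms span the homogeneous polynomials of degree $n$, which proves the claim. In the Gaussian case $k_n=0$ for $n\ge3$, so the series equals $1$. $\square$

### *Preliminaries for Theorem 2*

**Concentration.** The logarithmic Sobolev inequality tensorizes, and it implies Gaussian concentration and the Poincaré inequality [10, Ch. 5]. The map from the noise vectors to $(\zeta_1,\dots,\zeta_N)$ is $4/\sqrt M$-Lipschitz by Lemma 1. Thus every real $\lambda$-Lipschitz function $F$ of $(\zeta_1,\dots,\zeta_N)$ satisfies

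$$\Pr(|F-EF|>s)\le2\exp\Big(-\frac{s^2}{2\lambda^2\tau^2}\Big),\qquad\operatorname{Var}F\le\lambda^2\tau^2. \tag{16}$$

Fix $k$ and $\theta$. Write $u=u_{0,k}$ and $\zeta_k=(\zeta,\zeta_y)$ with $\zeta\in\mathbb C^d$. We have $E|\zeta|^2\le D\tau^2$, and (16) then gives

$$(E|\zeta|^4)^{1/4}\le\sqrt D\,\tau+2\tau\le3\sqrt D\,\tau. \tag{17}$$

**The constants (5).** Write $r=r_L$. For $l\le L$, the function $\varphi_l$ has nonnegative Taylor coefficients and $\varphi_l(r)\le\pi/2$. So it maps the disc $|t|<r$ into the disc of radius $\pi/2$, and convexity gives $\delta_l\le\pi/4$.

Since tan is injective on the latter disc, $\varphi_1,\dots,\varphi_{L+1}$ are univalent on $|t|<r$. Koebe's distortion theorems [6, Ch. 2] state that a univalent $F$ on the unit disc with $F(0)=0$ satisfies $|zF'(z)|\le3|F(z)|$ and $|F'(z)|\le12|F'(0)|$ at $|z|=1/2$. Together with (4), this gives

$$\Lambda_1=B,\quad\Lambda_{l+1}=B\Lambda_l\sec^2\delta_l,\quad\delta_l\ge r\Lambda_l/6,\quad B^{L+1}\le\Lambda\le12B^{L+1}. \tag{18}$$

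Also $|\tanh'(x+\mathrm iy)|=(\sinh^2x+\cos^2y)^{-1}\le\sec^2y$. The clipped activation of layer $l$ is therefore $\sec^2\delta_l$-Lipschitz, and $\bar f(\theta,\cdot)$ is $\Lambda$-Lipschitz on $\mathbb C^d$.

**The order of expansion.** Put $\kappa=r^2/\tau^2\ge M_*/16$ and $m=\lfloor c_0M_*\rfloor$. Choose the absolute constant $c_0$ small, and then $C_0$ large. In this way

$$\kappa/m\ \text{ and }\ m/\ln(2DL)\ \text{ exceed any prescribed absolute constant.} \tag{19}$$

In particular $\tau\le\min(1,r)$. We may also assume that $2m\le M$ outside the Gaussian case, so Lemma 1 applies up to degree $2m$. The constant in (8) is chosen so that $2^{-m/2}\le\beta$.

**Taylor coefficients as matrices.** For $v\in\mathbb C^d$ and small $\lambda$, expand the unclipped network as

$$z^l(u+\lambda v)=z^l(u)+\sum_{n\ge1}a_n^l(v)\lambda^n.$$

Each component $a_{n,j}^l$ is a homogeneous polynomial of degree $n$. Let $J$ be the lower shift matrix of size $m+1$, so that $J^{m+1}=0$ and $\|J\|=1$. Define

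$$A_j^l(v)=\sum_{n=1}^ma_{n,j}^l(v)J^n,\qquad\Omega_l=\{v:\|A_j^h(v)\|\le\delta_h\text{ for all }h\le l\text{ and all }j\},$$

with $\Omega_0=\mathbb C^d$. Each $\Omega_l$ is a neighbourhood of $0$. Let $\mathbf A^l$ be the block column formed by the $A_j^l$. Conjugation by $\operatorname{diag}(1,s,\dots,s^m)$ turns $J$ into $sJ$, so

$$\|A_j^l(sv)\|\le s^m\|A_j^l(v)\|\qquad(s\ge1). \tag{20}$$

*Lemma 2:* For $1\le l\le L+1$ and $v,v'\in\Omega_{l-1}$, we have $\|\mathbf A^l(v)-\mathbf A^l(v')\|\le\Lambda_l|v-v'|$.

*Proof:* For $l=1$ this follows from $\mathbf A^1(v)=(W_1v)\otimes J$. Substituting $J$ for $\lambda$ respects sums, products and composition of power series. Hence the matrices $z_j^l(u)I+A_j^l(v)$ obey the recursion (1). They all commute, so

$$\mathbf A^{l+1}(v)-\mathbf A^{l+1}(v')=(W_{l+1}\otimes I)\operatorname{diag}(H_j)\big(\mathbf A^l(v)-\mathbf A^l(v')\big),$$

$$H_j=\int_0^1\tanh'\big(z_j^l(u)I+sA_j^l(v)+(1-s)A_j^l(v')\big)\,ds.$$

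Von Neumann's inequality [19] states that $\|F(A)\|\le\max_{|z|\le\delta}|F(z)|$ if $\|A\|\le\delta$ and $F$ is holomorphic near that disc. As $z_j^l(u)$ is real, it gives $\|H_j\|\le\sec^2\delta_l$ for $v,v'\in\Omega_l$. Induction and (18) complete the proof. $\square$

Let $G_l(v)$ be the least number $G\in\{1,2,4,\dots\}$ with $v/G\in\Omega_l$.

*Lemma 3:* Let $c_1=1/36864$. For $0\le l\le L$ and $s\ge1$, the variable $G=G_l(4\zeta/s)$ satisfies

$$\Pr(G>1)\le l\exp(-c_1\kappa s^2),\qquad\big(E\{G^{4m}1_{G>1}\}\big)^{1/4}\le e^{-m}. \tag{21}$$

*Proof:* For a given $l$, the first bound for all $s\ge1$ implies the second. Indeed, $G=2^{n+1}$ implies $4\zeta/(2^ns)\notin\Omega_l$. By (19),

$$E\{G^{4m}1_{G>1}\}\le L\sum_{n\ge0}2^{4m(n+1)}e^{-c_1\kappa4^n}\le L\sum_{n\ge0}e^{-8m4^n}\le e^{-4m}.$$

The case $l=0$ is trivial. Assume (21) for some $l<L$, and put $\xi=4\zeta/s$ and $G=G_l(\xi)$. Fix a neuron $j$ and unit vectors $x,y\in\mathbb C^{m+1}$, and set

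$$Y(v)=\operatorname{Re}\big(x^*A_j^{l+1}(v)\,y\big).$$

Lemma 1 gives $E\{Y(\xi)\}=0$. By Lemma 2, $Y$ is $\Lambda_{l+1}$-Lipschitz on $\Omega_l$. Extend this restriction to a real function $\tilde Y$ on $\mathbb C^d$ with the same Lipschitz constant.

We first bound the mean of $\tilde Y(\xi)$. Since $\tilde Y(0)=0$, we have $|\tilde Y(\xi)|\le\Lambda_{l+1}|\xi|$. By (20) and Lemma 2,

$$|Y(\xi)|\le G^m\|A_j^{l+1}(\xi/G)\|\le G^m\Lambda_{l+1}|\xi|.$$

The two functions agree at $\xi$ when $G=1$. Using (17), (21), (18) and (19), we obtain

$$|E\{\tilde Y(\xi)\}|\le2\Lambda_{l+1}E\{|\xi|G^m1_{G>1}\}\le24\Lambda_{l+1}\sqrt D\,\tau e^{-m}\le\delta_{l+1}/4.$$

As a function of $\zeta$, the variable $\tilde Y(\xi)$ is $4\Lambda_{l+1}/s$-Lipschitz. Since $\delta_{l+1}/4\ge r\Lambda_{l+1}/24$, (16) gives

$$\Pr\big(\tilde Y(\xi)>\delta_{l+1}/2\big)\le2\exp(-2c_1\kappa s^2).$$

The unit sphere of $\mathbb C^{m+1}$ has a $1/4$-net with at most $9^{2m+2}$ points. The norm of a matrix $A$ is at most twice the maximum of $\operatorname{Re}(x^*Ay)$ over pairs in this net. A union bound over pairs and neurons yields

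$$\Pr(\xi\in\Omega_l\setminus\Omega_{l+1})\le2D\,9^{4m+4}\exp(-2c_1\kappa s^2)\le\exp(-c_1\kappa s^2),$$

again by (19). This proves the first bound for $l+1$. $\square$

### *Proof of Theorem 2*

Let $P^l(\lambda)=z^l(u)+\sum_{n=1}^ma_n^l(\zeta)\lambda^n$ and $G=G_L(4\zeta)$. We estimate the remainder

$$Z=\bar f(\theta,u+\zeta)-P^{L+1}(1).$$

*Case $G=1$.* An entry or a column of a matrix is bounded by its norm. For $l\le L$ and $n\le m$, homogeneity and Lemma 2 therefore give

$$|a_{n,j}^l(\zeta)|\le4^{-n}\delta_l,\qquad|a_n^l(\zeta)|\le4^{1-n}\Lambda_l|\zeta|.$$

On $|\lambda|\le2$, every component of $P^l(\lambda)-z^l(u)$ thus has modulus at most $\delta_l$, and the whole vector has norm at most $4\Lambda_l|\zeta|$. It follows that

$$\Psi(\lambda)=W_{l+1}\tanh P^l(\lambda)+b_{l+1}$$

is holomorphic on this disc, with $|\Psi(\lambda)-\Psi(0)|\le4\Lambda_{l+1}|\zeta|$. Its Taylor polynomial of degree $m$ is $P^{l+1}$. Cauchy's estimates give

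$$|\Psi(1)-P^{l+1}(1)|\le4\Lambda_{l+1}|\zeta|\,2^{-m}.$$

Let $\bar z^l$ be the value entering layer $l$ of the clipped network at the input $u+\zeta$, and put $x_l=|\bar z^l-P^l(1)|/\Lambda_l$. Then $x_1=0$. Clipping leaves $P^l(1)$ unchanged, so (18) gives $x_{l+1}\le x_l+4|\zeta|2^{-m}$. Hence $|Z|\le4L\Lambda|\zeta|2^{-m}$.

*Case $G>1$.* Lemma 2, applied to $4\zeta/G$ and $0$, gives $|a_n^{L+1}(\zeta)|\le(G/4)^{n-1}\Lambda|\zeta|$. Also $|\bar f(\theta,u+\zeta)-f(\theta,u)|\le\Lambda|\zeta|$. Hence $|Z|\le3G^m\Lambda|\zeta|$.

Combining the two cases with (17), (21) and (19),

$$(E|Z|^2)^{1/2}\le3\sqrt D\,\Lambda\tau\,(4L2^{-m}+3e^{-m})\le\beta\rho/5. \tag{22}$$

Now $X_k+Z=\zeta_y-\sum_{n=1}^ma_n^{L+1}(\zeta)$ is a polynomial in $\zeta_k$ of degree at most $m$ without constant term. By Lemma 1, it and its square have mean zero. Therefore

$$E\{X_k\}=-E\{Z\},\qquad E\{X_k^2\}=-2E\{X_kZ\}-E\{Z^2\}.$$

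The first identity and (22) give the first bound in (9). The real and imaginary parts of $X_k$ are $2\Lambda$-Lipschitz in $\zeta_k$, so each has variance at most $\rho^2$. This gives the third bound. The second identity, (22) and the Cauchy–Schwarz inequality then give the second bound.

Finally, the $k$th term of (7) is $\Delta_k^2+2\Delta_k\operatorname{Re}X_k+\operatorname{Re}(X_k^2)$. Taking expectations and averaging proves the last statement. $\square$

### *Proof of Theorem 3*

Write $\langle a,b\rangle_N=N^{-1}\sum_ka_kb_k$ and $|a|_N^2=N^{-1}\sum_k|a_k|^2$. Then $K_0=|\Delta|_N^2$ and

$$K_{CM}-K_0=2\langle\Delta,\operatorname{Re}X\rangle_N+|\operatorname{Re}X|_N^2-|\operatorname{Im}X|_N^2.$$

Fix $\theta$, and let $s=C_1\gamma$ with a large absolute constant $C_1$. Note that $\gamma\ge N^{-1/2}$. The functions $|\operatorname{Re}X|_N$ and $|\operatorname{Im}X|_N$ of $(\zeta_1,\dots,\zeta_N)$ are $2\Lambda/\sqrt N$-Lipschitz, and $\langle\Delta,\operatorname{Re}X\rangle_N$ is $2\Lambda|\Delta|_N/\sqrt N$-Lipschitz. By (16), outside an event of probability $6e^{-Ns^2/2}$ they deviate from their means by at most $s\rho$, $s\rho$ and $s\rho|\Delta|_N$.

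By the variance bound in (16), the mean of each of the first two functions is within $\rho/\sqrt N$ of its root mean square. By (9), both root mean squares are at most $2\rho$, and their squares differ by at most $\beta\rho^2$. Also $|E\langle\Delta,\operatorname{Re}X\rangle_N|\le\beta\rho|\Delta|_N$. Outside the exceptional event we obtain (11) at this $\theta$, together with $|X|_N\le C\rho$.

To make the bound uniform, give the parameters the norm $\max_l\max(\|W_l\|,|b_l|)$. Choose a net in $\Theta$ of mesh $h=\tau/(LU\sqrt N)$ with at most $(1+2U/h)^p$ points. By (16), $|\tilde u|_N\le CU$ outside an event of probability $2e^{-Ns^2/2}$. For $C_1$ large, this event and the exceptional events of all net points have total probability at most $\eta$.

The clipped activations have modulus at most $1$, because $\delta_l\le\pi/4$. Changing the parameters one layer at a time shows that a change of size $h$ moves $\bar f(\theta,v)$ by at most

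$$(L+1)\Lambda\big(1+\sqrt D+|v|\big)h. \tag{23}$$

Passing from any $\theta$ to its nearest net point therefore changes $\Delta$ and $X$ by at most $C\rho\gamma$ in $|\cdot|_N$. This changes $K_{CM}-K_0$ by at most $C\rho\gamma(|\Delta|_N+\rho)$, which proves (11). $\square$

### *Proof of Corollary 1*

Put $x=\sqrt{K_0(\hat\theta)}$ and $y=\sqrt{K_0(\theta^*)}$. Theorem 3 gives $x^2\le y^2+C\rho(\beta+\gamma)(x+y+2\rho)$. Since $\beta+\gamma\le2$, this implies $x\le y+C\rho$. Substituting back gives (12).

For (13), note that $(f(\theta,u)-f(\theta^*,u))^2\le V=16B^2U^2$. Write $\mathcal E(\theta)$ for $\mathcal E(f(\theta,\cdot))$. For fixed $\theta$, Chernoff's bound gives

$$\Pr\big(K_0(\theta)<\mathcal E(\theta)/2\big)\le\exp\big(-N\mathcal E(\theta)/(8V)\big).$$

With probability at least $1-\eta$, all points of the preceding net thus satisfy $\mathcal E\le2K_0+CV\gamma^2$. By (23), $\mathcal E\le C(K_0+\rho^2\gamma^2+V\gamma^2)$ on all of $\Theta$. Now apply (12), conditionally on the true inputs, with $K_0(\theta^*)=0$. $\square$

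### *Proof of Theorem 4*

For (14), keep $\lceil2C_0\sigma^2\ln D/r_L^2\rceil$ repetitions and minimize $K_{CM}$ over $\Theta$. Assumption 3 holds for large $D$. With $N=D^5$ and $\eta=1/6$ we have $\rho\to0$ and $U^2\gamma^2=O(\ln D/D)$. The bound (13) therefore tends to zero.

For (15) we use two priors with matching moments, a technique from [11] and [3]. Constants may now depend on $L$, $B$, $\sigma$ and $\alpha$. Put $v=\sigma^2/M$. The sample means are sufficient statistics, and their noise is $\mathcal N(0,vI)$. Let $\psi$ be the standard normal density.

*Step 1: a Fourier coefficient.* Let $h_1(x)=Bx$, $h_{l+1}=B\tanh h_l$ and $g=\tanh h_{L-1}$. Write $r'=r_{L-1}$. We claim that, for some $r''>r'$, the function $g$ is meromorphic near the strip $|\operatorname{Im}x|\le r''$, with only the two simple poles $\pm\mathrm ir'$ in it.

For $L=2$ this is immediate. For $L\ge3$ use

$$|\operatorname{Im}\tanh(x+\mathrm iy)|=\frac{|\sin2y|}{\cosh2x+\cos2y}\le\tan|y|\qquad(0<|y|<\pi/2),$$

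where equality requires $x=0$. It shows that $h_{L-1}$ is holomorphic for $|y|<r_{L-2}$ and that $|\operatorname{Im}h_{L-1}(x+\mathrm iy)|\le\varphi_{L-1}(|y|)$, strictly if $xy\ne0$. Moreover $h_{L-1}(\mathrm iy)=\mathrm i\varphi_{L-1}(y)$. The only poles of $g$ with $|y|\le r'$ are therefore $\pm\mathrm ir'$. They are simple, with residue $1/\varphi_{L-1}'(r')$. As $x\to\pm\infty$, $h_{L-1}$ tends to real limits uniformly in $y$. A slightly wider strip thus contains finitely many poles, and the claim follows.

In both cases $g$ is bounded in the strip away from its two poles. Shifting the contour of $\int g(x)\psi(x)e^{\mathrm i\omega x}dx$ to height $r''$ gives, as $\omega\to\infty$,

$$F(\omega):=\int g(x)\psi(x)\sin(\omega x)\,dx=\Big(\frac{2\pi\psi(\mathrm ir')}{\varphi_{L-1}'(r')}+o(1)\Big)e^{-r'\omega}. \tag{24}$$

The constant in the bracket is positive.

*Step 2: a parameter that is visible to the network.* Choose $\omega^2=(1+1/v)\ln D$. For $|t|\le1$, let $\mu_t$ be the law on $\mathbb R^D$ with independent coordinates of density $\psi(x)(1+t\sin\omega x)$. Put

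$$S(u)=D^{-1/2}\sum_{j=1}^Dg(u_j),\qquad R=\sqrt D\,F(\omega).$$

Since $g$ is odd, $S$ has mean $tR$ under $\mu_t$. The hypothesis of (15) gives $\omega\le\alpha\ln D/(2r')+r'/\alpha$. By (24),

$$cD^{(1-\alpha)/2}\le R\le\sqrt D.$$

Set $n=\lfloor R^{1/3}\rfloor$, $a=1/(4n^2)$ and $T=aR/2$, so that $n/8\le T\le\sqrt D$. Hoeffding's inequality gives

$$\mu_t\big(|S-tR|>T/2\big)\le2e^{-T^2/8}. \tag{25}$$

*Step 3: the same parameter is hidden by the noise.* Relative to $t=0$, the noisy input $\hat u$ has likelihood ratio $\prod_j(1+t\ell(\hat u_j))$, where $\ell(x)=E_0\{\sin\omega u_1\mid\hat u_1=x\}$. Under $\mu_0$, the conditional law of $u_1$ is normal with variance $v/(1+v)$. Hence

$$E_0\{\ell\}=0,\qquad\chi:=E_0\{\ell^2\}\le\exp\Big(-\frac{\omega^2v}{1+v}\Big)=\frac1D. \tag{26}$$

By the extremal property of the Chebyshev polynomials, every real polynomial $P$ of degree at most $n$ satisfies

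$$|P(0)|\le\cosh\big(2n\operatorname{artanh}\sqrt a\big)\max_{[a,1]}|P|\le\tfrac53\max_{[a,1]}|P|.$$

The Hahn–Banach and Riesz theorems give a signed measure $\nu=\nu^+-\nu^-$ on $[a,1]$, of total variation at most $5/3$, with $\int P\,d\nu=P(0)$ for all such $P$. Its total mass is $1$, so $\nu^+$ has mass $q\le4/3$. The probability measures

$$\pi_1=(\text{unit mass at }0+\nu^-)/q,\qquad\pi_2=\nu^+/q$$

have equal moments up to order $n$, and $\pi_1(\{0\})\ge3/4$.

The likelihood ratios for $t$ and $t'$ have inner product $(1+\chi tt')^D$ under $t=0$. Their mixtures over $\pi_1$ and $\pi_2$ therefore have squared $L^2$ distance

$$\sum_{j>n}\binom Dj\chi^j\Big(\int t^j\,d(\pi_1-\pi_2)\Big)^2\le\sum_{j>n}\frac1{j!}\le\frac1{n!}. \tag{27}$$

The same bound holds when $t$ is replaced by $-t$.

*Step 4: two plants.* Let $f^\pm(u)=\tanh(S(u)\pm T)$. Both belong to the model. The first $L-1$ weight matrices are $BI$. The last hidden layer uses one neuron, with weights $D^{-1/2}$ and bias $\pm T$, and its output weight is $1$.

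To define the input laws $\mu^\pm$, draw a uniform sign $s$. Then draw $t$ as in the table, and finally $u\sim\mu_t$.

| | $s=+1$ | $s=-1$ |
|---|---|---|
| $\mu^+$ | $t\sim\pi_1$ | $-t\sim\pi_2$ |
| $\mu^-$ | $t\sim\pi_2$ | $-t\sim\pi_1$ |

Since $aR=2T$, (25) shows that under $\mu^\pm$ we have $s(S\pm T)\ge T/2$, except with probability $2e^{-T^2/8}$. On this event $|f^\pm(u)-s|\le2e^{-T}$. Replacing the true output by $s$ thus changes the law of $(\hat u,\hat y)$ by at most $2e^{-T^2/8}+2e^{-T}/\sqrt v$ in total variation. After this replacement, (27) applied conditionally on $s$ shows that the two laws are within $(n!)^{-1/2}$.

The density of $\mu_t$ is at most $2^D$ times the standard normal density, so $\mu_t(|u|>D)\le e^{-D}$ for large $D$. We condition $\mu^\pm$ on $|u|\le D$ at this further cost. As $1/v=O(\ln D)$, the laws of one observed sample under the two plants are within $e^{-cn}$. The laws of $N$ samples are within $Ne^{-cn}$.

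*Step 5: no model fits both plants.* On the ball $|u|\le D$, both input laws dominate $\tfrac38\mu_0$. By (25), $f^+-f^-\ge2-4e^{-T}$ on a subset of this ball of $\mu_0$-measure $1-o(1)$. For every function $\hat f$, the errors under the two plants thus satisfy

$$\mathcal E^+(\hat f)+\mathcal E^-(\hat f)\ge\frac38\int_{|u|\le D}\frac{(f^+-f^-)^2}{2}\,d\mu_0\ge\frac34-o(1)>\frac23.$$

The events $\mathcal E^+\le1/3$ and $\mathcal E^-\le1/3$ are therefore disjoint. If each has probability at least $2/3$ under its own plant, then $Ne^{-cn}\ge1/3$. Since $n\ge cD^{(1-\alpha)/6}$, this proves (15). $\square$

### *Proof of Theorem 5*

We keep the preceding argument and replace $\mu_t$, $S$ and $f^\pm$. Let $\omega^2=2\ln D$ and $Q(x)=(e^{-\omega^2/2}-\cos\omega x)/2$. Then $|Q|\le1$ and $\int Q\psi=0$. Under $\mu_t$, let the $u_j/\sqrt v$ be independent with density $\psi(1+tQ)$.

Under $\mu_0$, the variable $u_1/\sqrt v$ given $\hat u_1$ is normal with variance $1/2$. Hence $\ell=E_0\{Q(u_1/\sqrt v)\mid\hat u_1\}$ has mean zero and satisfies $|\ell|\le e^{-\omega^2/4}=D^{-1/2}$. So $\chi\le1/D$, as in (26).

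Put $S(u)=D^{-1/2}\sum_j\big(\max(0,u_j)-\sqrt{v/(2\pi)}\big)$. Its mean under $\mu_t$ is $tR$, where two integrations by parts give

$$R=\sqrt{Dv}\int_0^\infty x\psi(x)Q(x)\,dx=\sqrt{Dv}\,\frac{\psi(0)+o(1)}{2\omega^2}\ge c\,\frac{D^{(1-\alpha)/2}}{\ln D}.$$

Define $n$, $a$, $T$ and the priors from $R$ as before. The variables $\max(0,u_j)$ are independent with sub-Gaussian norms at most $C\sigma$. Thus (25) holds with right side $2\exp(-cT^2)$. Also $\mu_t(|u|>D)\le e^{-D}$ for large $D$.

Take

$$f^\pm=\frac1{\sqrt2}\max\Big(0,\frac{S\pm T+2}{\sqrt2}\Big)-\frac1{\sqrt2}\max\Big(0,\frac{S\pm T-2}{\sqrt2}\Big)-1.$$

This is a ReLU network with two hidden layers. Its three weight matrices have spectral norm one, and its biases are $O(\sqrt D)$. It equals the sign of $S\pm T$ whenever $|S\pm T|\ge2$.

In Step 4 the true output now equals $s$ exactly outside the exceptional event, so the term $2e^{-T}/\sqrt v$ disappears. The remainder of Steps 3–5 is unchanged and gives $N(D,M)\ge\tfrac13e^{cn}$. Since $n/D^{(1-\alpha)/7}\to\infty$, the theorem follows. $\square$
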